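\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\ols}{b_{OLS}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}

\title{Generalization error minimization: a direct proof of the bound on the $\mathcal{L}_2$-difference between penalized and unpenalized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main regression theorem of Xu, Hong and Fisher (2016) bounds the $\mathcal{L}_2$-distance between the OLS estimate and a penalized estimate tuned by validation or cross-validation. Their proof uses VC theory and several concentration inequalities. We give a deterministic proof in one chain of inequalities, covering both tuning methods at once. For the lasso, the bound holds on every sample, and two of its three terms can be deleted. We keep two conditions that the original proof uses without stating them as hypotheses: the Gram matrix is normalized, and penalization does not increase the $\mathcal{L}_1$-norm. Counterexamples show that the theorem is false without either one. In particular, it is false as printed for ridge regression. For arbitrary penalties, the same argument gives corrected bounds and $\mathcal{L}_2$-consistency.
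\end{abstract}

\section{Introduction}

In applied work, the penalty parameter of a regression is usually chosen by fitting on one part of the sample and comparing prediction errors on another. \citet{xhf}, henceforth XHF, call the out-of-sample error the \textbf{empirical generalization error} (eGE) and the selection rule \textbf{generalization error minimization} (GEM). The theorem in their section of main results (Section~3.3, Theorem~3) limits how far GEM can move the estimate away from ordinary least squares (OLS). Their two other theorems are inputs to its proof.

This paper asks how much of that proof is needed. The answer turns on the fact that OLS, which has penalty parameter zero, is itself one of the candidates. The selected estimate therefore has an eGE no larger than that of OLS, and this comparison gives the bound with no probability theory.

\subsection{Approaches to bounding the validated estimator}

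XHF begin with a Vapnik--Chervonenkis (VC) inequality (their Lemma~1). They combine it with the Hoeffding, Chebyshev and von Bahr--Esseen inequalities to bound the eGE under validation (Theorem~1). They extend the result to cross-validation through Bernstein's inequality and a sub-exponential approximation (Theorem~2), and specialize it to OLS with Gaussian errors (Lemma~2). Only then do they compare the two estimators (Proposition~3 and Theorem~3). Their earlier treatments \citep{xhfa,xhfb} also start from the VC inequality. We know of no other proof of the theorem.

A different route is standard in lasso theory: compare two sums of squares, expand, and apply H\"older's inequality. See the `basic inequality' in \citet[Chapter~6]{bvdg} and the short account by \citet{chatterjee}. \citet{cj} apply such a comparison to hold-out errors. They, like \citet{hm} and \citet{clc}, study the harder problem of the risk of the cross-validated lasso in high dimensions.

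The algebra we use is of this standard kind, and its steps also occur within XHF's proofs of their Proposition~3 and Theorem~3. We do not claim those steps as new. Our observation is that they suffice by themselves.

\subsection{Major results and contribution}

The \textbf{first contribution} is a proof of XHF's bound that uses none of their preliminary results and no assumption on the distribution of the data. It covers the lasso and, for any other penalty, every sample on which the $\mathcal{L}_1$-norm comparison invoked in their proof is true. The conclusion is stronger than theirs, both in the size of the bound and in its probability.

The \textbf{second contribution} is to obtain, from the same inequality, bounds valid for all the penalties XHF consider, together with an explicit rate of consistency.

The \textbf{third contribution} is to show that the theorem cannot be proved in its literal generality. It fails if the Gram matrix is not normalized, and its validation case fails for ridge regression. The eGE bound on which the original proof rests is also false, so the detour through it has to be avoided.

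Section~2 sets out the notation and XHF's statement, Section~3 gives our results, and Section~4 gives the counterexamples. Section~5 concludes. All proofs are in Appendix~A. The first of them is the entire proof of the main theorem and is independent of the rest.

\section{Generalization error and the upper bound for the $\mathcal{L}_2$-difference}

\subsection{Training error, generalization error and penalized regression}

\begin{defn}[Rounds, errors and estimators]\leavevmode
\begin{enumerate}
\item A \textbf{round} splits the sample into a training set $(Y_t,X_t)$ with $n_t$ rows and a test set $(Y_s,X_s)$ with $n_s$ rows. There are $p$ regressors. Validation has one round and $K$-fold cross-validation has $K$. We suppress the index of the round and write $\av{\cdot}$ for the average over rounds.

\item The \textbf{empirical training error} (eTE) and the eGE of $b\in\mathbb{R}^p$ are
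\[
\R_t(b)=\frac{1}{n_t}\nm{Y_t-X_tb}_2^2,\qquad
\R_s(b)=\frac{1}{n_s}\nm{Y_s-X_sb}_2^2 .
\]
The Gram matrices are $G_t=X_t^TX_t/n_t$ and $G_s=X_s^TX_s/n_s$.

\item In each round, $\ols$ minimizes $\R_t(b)$, and $b_\lambda$ minimizes
$\R_t(b)+\lambda\,\mathrm{Penalty}(\nm{b}_\gamma)$,
where $\gamma\geqslant0$ and $\mathrm{Penalty}$ is nondecreasing. The lasso penalty is $\nm{b}_1$ and the ridge penalty is $\nm{b}_2^2$. The \textbf{GEM estimator} is $b^*=b_{\lambda^*}$, where $\lambda^*$ minimizes $\av{\R_s(b_\lambda)}$ over a set of candidate values $\lambda\geqslant0$.

\item The difference between the estimates, the OLS test residual and its empirical moment with the regressors are
\[
d=b^*-\ols,\qquad e_s=Y_s-X_s\ols,\qquad g=\frac{1}{n_s}X_s^Te_s .
\]
\end{enumerate}
\end{defn}

\noindent\textbf{Assumptions}
\begin{enumerate}
\item[\textbf{B1.}] The minimizers above exist, and $\lambda=0$ is a candidate.
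\item[\textbf{B2.}] In every round, $X_t$ and $X_s$ have full column rank.
\end{enumerate}
Both belong to XHF's setting. Their Algorithm~1 starts at $\lambda=0$, and B2 is needed for OLS and for their bound to be defined. Let $\rho>0$ be the smallest eigenvalue of $G_s$, minimized over the rounds.

\subsection{The bound of Xu, Hong and Fisher}

XHF assume random sampling from $y=\mathbf{x}^T\beta+u$ with $\mathbb{E}(u\mathbf{x})=\mathbf{0}$ and no perfect collinearity. Their Lemma~2 adds $u\sim N(0,\sigma^2)$. For $\varpi\in(0,1)$ and a model of VC dimension $h$, put
\[
\epsilon=\frac{h\ln(n_t/h)+h+\ln n_t}{n_t},\qquad
\varsigma=\frac{2\sigma^4}{n_s\sqrt{1-\varpi}},
\]
\[
D=\left|\frac{\av{\R_t(\ols)}}{1-\sqrt\epsilon}-\av{\R_s(\ols)}\right|,\qquad
M=4\av{\nm{g}_\infty\nm{\ols}_1}.
\]
Their Theorem~3 asserts that each of the following holds with probability at least $\varpi(1-1/n_t)$:
\begin{align}
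\nm{d}_2&\leqslant\sqrt{D/\rho}+\sqrt{M/\rho}+\sqrt{\varsigma/\rho}
&&\text{under validation,}\label{val}\\
\av{\nm{d}_2^2}&\leqslant D/\rho+M/\rho+\varsigma/\rho
&&\text{under $K$-fold cross-validation.}\label{cv}
\end{align}

Two steps of their proof determine how this statement must be read.
\begin{enumerate}
\item \emph{Normalization.} XHF describe $\rho$ as the smallest eigenvalue of $X^TX$ or $X_s^TX_s$, but use it through $\rho\nm{d}_2^2\leqslant\nm{X_sd}_2^2/n_s$. Our $\rho$ is the largest constant for which this holds for all vectors.
\item \emph{Shrinkage.} XHF allow general penalties, but use $\nm{b^*}_1\leqslant\nm{\ols}_1$ without proof. This holds for the lasso, and at several points their proof writes $b_{Lasso}$ for $b^*$.
\end{enumerate}
Section~4 shows that neither condition can be dropped.

\section{Finite-sample and asymptotic properties under GEM}

\subsection{Main result}

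\begin{thm}[The $\mathcal{L}_2$-difference bound on every sample]\label{main}
Assume B1--B2. Let the penalty be the lasso or, more generally, suppose that $\nm{b^*}_1\leqslant\nm{\ols}_1$ in each round. Then, under both validation and $K$-fold cross-validation,
\begin{equation}\label{sharp}
\av{\nm{b^*-\ols}_2^2}\leqslant\frac{4}{\rho}\av{\nm{g}_\infty\nm{\ols}_1}=\frac{M}{\rho}.
\end{equation}
In particular, eqs.~(\ref{val}) and (\ref{cv}) hold, for every $\varpi\in(0,1)$.
\end{thm}

Three features distinguish Theorem~\ref{main} from the original.
\begin{enumerate}
\item \emph{The eGE of OLS cancels.} The quantity $\av{\R_s(\ols)}$ appears on both sides of the comparison between $b^*$ and $\ols$. XHF replace it on one side by a VC bound and then subtract it. The terms $D$ and $\varsigma$, and the probability of failure, all come from that replacement. We cancel it instead, so it never has to be estimated.

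\item \emph{No sampling assumptions.} Eq.~(\ref{sharp}) is a statement about arrays of numbers. It allows dependence, heavy tails, a misspecified model and any standardization of the training and test sets.

\item \emph{One argument for both cases.} Dependence between the folds plays no part, so cross-validation needs no separate treatment.
\end{enumerate}
Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs}\label{tab}
\begin{tabular}{lll}
\toprule
Ingredient & In XHF & Here\\
\midrule
VC inequality & Lemma 1 & not used\\
Hoeffding, Chebyshev, von Bahr--Esseen & Theorem 1 & not used\\
Bernstein, sub-exponential tails & Theorem 2 & not used\\
Gaussian errors & Lemma 2 & not used\\
Expansion of a square, H\"older & Proposition 3, for each case & once\\
Smallest eigenvalue & Theorem 3, for each case & once\\
\bottomrule
\end{tabular}
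\end{table}

\subsection{Other penalties and consistency}

An $\mathcal{L}_\gamma$ penalty shrinks the $\mathcal{L}_\gamma$-norm, so that is the norm which belongs in the bound. Put $\gamma'=\gamma/(\gamma-1)$ if $\gamma>1$, and $\gamma'=\infty$ if $0<\gamma\leqslant1$.

\begin{thm}[The $\mathcal{L}_2$-difference for an arbitrary penalty]\label{general}
Under B1--B2, for both validation and $K$-fold cross-validation,
\begin{align}
\av{\nm{b^*-\ols}_2^2}&\leqslant\frac{4}{\rho}\av{\nm{g}_{\gamma'}\nm{\ols}_\gamma}
&&\text{if }\gamma>0,\label{dual}\\
\av{\nm{b^*-\ols}_2^2}&\leqslant\frac{4}{\rho^2}\av{\nm{g}_2^2}
&&\text{for every penalty.}\label{free}
\end{align}
\end{thm}

XHF use their theorem to argue for consistency when $p/\widetilde n\to0$, where $\widetilde n=\min\{n_s,n_t\}$. For well-conditioned designs, eq.~(\ref{free}) gives this with a rate.

\begin{cor}[$\mathcal{L}_2$-consistency]\label{cons}
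Assume B1 and $Y=X\beta+u$. Condition on $X$ and on the partition, and suppose that $u$ then has mean zero and covariance $\sigma^2I$. If the eigenvalues of $G_t$ and $G_s$ lie in $[\ell,L]\subset(0,\infty)$ in every round, then for every penalty
\[
\mathbb{E}\av{\nm{b^*-\beta}_2^2}\leqslant\frac{18\sigma^2L^2}{\ell^3}\cdot\frac{p}{\widetilde n}.
\]
\end{cor}

\section{Counterexamples to the literal statement}

The regression examples below satisfy all of XHF's assumptions. The observations are i.i.d., the errors are Gaussian and independent of the regressors, and the outcome and regressors have population mean zero and variance one. Propositions~\ref{norm} and~\ref{ridge} hold whether or not the training and test sets are also standardized separately, as in XHF's Algorithm~1.

\begin{prop}[The normalization is necessary]\label{norm}
If $\rho$ is replaced by the smallest eigenvalue of $X^TX$ or of $X_s^TX_s$, then each of eqs.~(\ref{val}) and (\ref{cv}) can hold with probability less than $\varpi(1-1/n_t)$, even for the lasso with $p=1$.
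\end{prop}

\begin{prop}[The printed bound fails for ridge regression]\label{ridge}
With $\rho$ as defined in Section~2, there are a population, sample sizes and $\varpi\in(0,1)$ for which the validated ridge estimator satisfies eq.~(\ref{val}) with probability less than $\varpi(1-1/n_t)$.
\end{prop}

The reason is that ridge regression can spread one large OLS coefficient over many coordinates. This lowers the $\mathcal{L}_2$-norm while greatly increasing the $\mathcal{L}_1$-norm.

The last example concerns the step that our proof omits. For a general loss and an estimator that minimizes the eTE, XHF's Theorem~1 asserts that
\begin{equation}\label{ege}
\mathrm{eGE}\leqslant\frac{\mathrm{eTE}}{1-\sqrt\epsilon}+\varsigma'
\quad\text{with probability at least }\varpi(1-1/n_t).
\end{equation}
They give three formulas for $\varsigma'$, for bounded, light-tailed and heavy-tailed losses. Each tends to zero as $n_s\to\infty$ with everything else fixed. The validation case of their Lemma~2 is eq.~(\ref{ege}) for OLS with Gaussian errors and $\varsigma'=\varsigma$.

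\begin{prop}[The intermediate eGE bound is false]\label{vc}
Eq.~(\ref{ege}) fails in each of the three cases of XHF's Theorem~1. It also fails for OLS with Gaussian errors and $\varsigma'=\varsigma$.
\end{prop}

For valid VC bounds with unbounded losses, which depend on the moments of the loss, see \citet{cgm}.

\section{Conclusion}

XHF's bound on the distance between the penalized and OLS estimates follows from two facts: the selected estimate has no larger eGE than OLS, and it has no larger $\mathcal{L}_1$-norm. The first holds for every penalty and the second always holds for the lasso. Together they give a deterministic bound with only one of the original three terms.

The theorem as printed for all penalties is false, and Theorem~\ref{general} replaces it. Our ridge counterexample concerns validation. We have not determined whether eq.~(\ref{cv}) alone holds with the stated probability for penalties that can increase the $\mathcal{L}_1$-norm. XHF's argument does not cover that case either.

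\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A: Proofs}

\begin{proof}
\textbf{Theorem~\ref{main}.}
A vector with larger $\mathcal{L}_1$-norm than $\ols$ has a strictly larger eTE and no smaller lasso penalty, so it is not a lasso solution. Thus $\nm{b^*}_1\leqslant\nm{\ols}_1$ under either hypothesis, and $\nm{d}_1\leqslant2\nm{\ols}_1$.

The test residual of $b^*$ is $e_s-X_sd$. Since $\lambda=0$ is a candidate, $\av{\nm{e_s-X_sd}_2^2}\leqslant\av{\nm{e_s}_2^2}$. Expanding the square gives the second inequality in
\begin{equation}\label{chain}
\rho\av{\nm{d}_2^2}
\leqslant\frac{1}{n_s}\av{\nm{X_sd}_2^2}
\leqslant2\av{g^Td}
\leqslant2\av{\nm{g}_\infty\nm{d}_1}
\leqslant M .
\end{equation}
This is eq.~(\ref{sharp}). Eqs.~(\ref{val}) and (\ref{cv}) follow because $D,\varsigma\geqslant0$.
\end{proof}

\begin{proof}
\textbf{Theorem~\ref{general}.}
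The first two inequalities in eq.~(\ref{chain}) do not involve the penalty, so $\rho\av{\nm{d}_2^2}\leqslant2\av{g^Td}$ always. By Cauchy--Schwarz the right side is at most $2\av{\nm{g}_2^2}^{1/2}\av{\nm{d}_2^2}^{1/2}$, which gives eq.~(\ref{free}).

For $\gamma>0$, the opening argument of the previous proof gives $\nm{b^*}_\gamma\leqslant\nm{\ols}_\gamma$. By H\"older's inequality, together with $\nm{b}_1\leqslant\nm{b}_\gamma$ when $\gamma\leqslant1$, we have $|g^Tb|\leqslant\nm{g}_{\gamma'}\nm{b}_\gamma$ for every $b$. Applying this to $b^*$ and to $\ols$ gives $g^Td\leqslant2\nm{g}_{\gamma'}\nm{\ols}_\gamma$, and hence eq.~(\ref{dual}).
\end{proof}

\begin{proof}
\textbf{Corollary~\ref{cons}.}
In each round, $\ols-\beta$ has mean zero and covariance $\sigma^2G_t^{-1}/n_t$, so $\mathbb{E}\nm{\ols-\beta}_2^2\leqslant\sigma^2p/(\ell\widetilde n)$. Writing $u_s$ for the errors on the test set,
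\begin{equation}\label{score}
g=X_s^Tu_s/n_s-G_s(\ols-\beta).
\end{equation}
The two terms are uncorrelated, so
\[
\mathbb{E}\nm{g}_2^2
=\frac{\sigma^2\operatorname{tr}G_s}{n_s}+\frac{\sigma^2\operatorname{tr}(G_sG_t^{-1}G_s)}{n_t}
\leqslant\frac{2\sigma^2L^2p}{\ell\widetilde n}.
\]
Now use $\nm{b^*-\beta}_2^2\leqslant2\nm{d}_2^2+2\nm{\ols-\beta}_2^2$ and eq.~(\ref{free}) with $\rho\geqslant\ell$.
\end{proof}

\begin{proof}
\textbf{Proposition~\ref{norm}.}
Let $x=\pm1$ with equal probabilities, and let $y=u\sim N(0,1)$ be independent of $x$. Split the sample into two halves of size $m$, use validation or two-fold cross-validation, and include a candidate $\lambda$ large enough to make the estimates zero. As $m\to\infty$, the OLS slopes of the two halves, multiplied by $\sqrt m$, converge in distribution to independent standard normals $Z_1,Z_2$. This is true with or without standardization.

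With probability tending to $1/2$ the slopes have opposite signs. Each lasso estimate lies between zero and its own OLS slope, while its eGE is a parabola with vertex at the other slope. On this event, therefore, $b^*=0$ in every round. Then $m\av{\nm{d}_2^2}$ equals $m\av{\ols^2}$, which converges in distribution to $Z_1^2$ or to $(Z_1^2+Z_2^2)/2$. Both limits are positive almost surely.

The unnormalized eigenvalue is at least $m$, and $D$, $M$ and $\varsigma$ tend to zero in probability. So either bound would force $m\av{\nm{d}_2^2}\leqslant3(D+M+\varsigma)=o_P(1)$. Each bound thus holds with probability at most $1/2+o(1)$. Take $\varpi>1/2$ and $m$ large.
\end{proof}

\begin{proof}
\textbf{Proposition~\ref{ridge}.}
We use a sequence of populations indexed by $n_t=m\to\infty$, with $p$ and $h$ fixed.

\medskip\noindent\textbf{The population.}
Let $p=10^6+1$. Take the orthonormal vectors $a=(1,0,\dots,0)^T$ and $w=10^{-3}(0,1,\dots,1)^T$, and set
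\[
v=\tfrac12a+w,\qquad z=2a-w,\qquad
\Sigma=I-\tfrac12(aw^T+wa^T),\qquad A_0=\Sigma-\tfrac34ww^T .
\]
Then $\Sigma$ has unit diagonal and eigenvalues $\frac12,1,\frac32$, and
\[
z^Tv=0,\quad z+v=\tfrac52a,\quad \nm{v}_2^2=\tfrac54,\quad
\Sigma v=\tfrac34w,\quad v^T\Sigma v=\tfrac34,\quad z^T\Sigma z=7 .
\]
The matrix $A_0$ acts as $zz^T/4$ on the span of $a$ and $w$, and as the identity on its orthogonal complement. So $A_0$ is positive semidefinite with kernel spanned by $v$. Put
\[
c^2=\tfrac83\sqrt\epsilon,\qquad \kappa=\frac{1}{mc^2},\qquad A=A_0+\kappa ww^T ,
\]
with $c>0$. Since $c^2$ has order $\sqrt{\ln m/m}$, we have $c\to0$, $\kappa\to0$ and $m^{-1/2}=o(c^2)$. Direct multiplication gives $A^{-1}=vv^T/\kappa+I-ww^T$.

For large $m$, let
\[
\mathbf{x}=A^{1/2}\xi+\eta w,\qquad \beta=cz,\qquad \sigma^2=1-7c^2,\qquad y=\mathbf{x}^T\beta+u .
\]
Here $\xi\sim N(0,I)$, $u\sim N(0,\sigma^2)$ and $\eta$ are independent. The variable $\eta$ is symmetric, takes three values, has variance $\frac34-\kappa$, and is nonzero with probability $m^{-2}$. Thus $\mathbf{x}$ has covariance $\Sigma$ and $y$ has variance one.

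Choose $n_s\geqslant m$ so large that, with probability at least $1-1/m$, all first and second sample moments of $(\mathbf{x},u)$ on the test set are within $1/m$ of their expectations. In particular, $\rho\to\frac12$ in probability. Let the candidates for $\lambda$ include $0,1/m,2/m,\dots,m$. We condition on the event that $\eta=0$ throughout the training set, which has probability at least $1-1/m$.

\medskip\noindent\textbf{The OLS estimate.}
Now $X_t=\Xi A^{1/2}$ for a matrix $\Xi$ of independent standard normals. Hence $G_t\to A_0$ in probability, and
\[
(\ols-\beta)/c=(\kappa A^{-1})^{1/2}\,\sqrt m\,(\Xi^T\Xi)^{-1}\Xi^Tu_t ,
\]
where $u_t$ is the vector of training errors. The vector $\sqrt m(\Xi^T\Xi)^{-1}\Xi^Tu_t$ converges in distribution to $N(0,I)$, and $\kappa A^{-1}\to vv^T$. Therefore
\begin{equation}\label{olslim}
\ols/c=z+Z_mv+o_P(1),
\end{equation}
where $Z_m$ converges in distribution to $Z\sim N(0,1)$. Also, $\R_t(\ols)$ is distributed as $\sigma^2\chi^2_{m-p}/m$, so it equals $\sigma^2+o_P(c^2)$.

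\medskip\noindent\textbf{The ridge estimate.}
Let $\widehat b$ be the OLS fit to the test set, so $\widehat b=\beta+o_P(c)$. We have
\[
\R_s(b)=\R_s(\widehat b)+(b-\widehat b)^TG_s(b-\widehat b),
\]
and the condition number of $G_s$ tends to $3$. Hence, with probability tending to one,
\begin{equation}\label{near}
\nm{b^*-\widehat b}_2\leqslant2\nm{b_\lambda-\widehat b}_2
\quad\text{for every candidate }\lambda .
\end{equation}
The ridge estimate is $b_\lambda=(G_t+\lambda I)^{-1}G_t\ols$. Along candidates converging to a fixed $\lambda_0>0$, eq.~(\ref{olslim}) and $A_0v=0$ give $b_\lambda/c\to(A_0+\lambda_0I)^{-1}A_0z$ in probability. As $\lambda_0\downarrow0$, this limit tends to the projection of $z$ on $v^\perp$, which is $z$. By eq.~(\ref{near}), $b^*=\beta+o_P(c)$.

\medskip\noindent\textbf{The two sides of the bound.}
By eqs.~(\ref{score}) and (\ref{olslim}), $g/c=-\frac34Z_mw+o_P(1)$. Moreover,
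\[
\R_s(\ols)=\sigma^2+\tfrac34c^2Z_m^2+o_P(c^2),\qquad
\frac{\R_t(\ols)}{1-\sqrt\epsilon}=\sigma^2+\tfrac38c^2+o_P(c^2).
\]
For each fixed $\varpi$ we have $\varsigma=O(1/m)=o(c^2)$. Up to $o_P(1)$ terms,
\[
\frac{\rho\nm{d}_2^2}{c^2}=\frac58Z_m^2,\qquad
\frac{D}{c^2}=\left|\frac38-\frac34Z_m^2\right|,\qquad
\frac{M}{c^2}=\frac{3|Z_m|}{1000}\nm{z+Z_mv}_1 .
\]
At $Z_m=1$ these three expressions equal $5/8$, $3/8$ and $3/400$, and
\begin{equation}\label{gap}
\sqrt{5/8}>0.79>0.70>\sqrt{3/8}+\sqrt{3/400}.
\end{equation}
By continuity, a gap of at least $0.05$ persists on an open interval $J$ containing $1$, which does not depend on $\varpi$. So eq.~(\ref{val}) fails with probability at least $\mathrm{P}(Z\in J)-o(1)$. Take $\varpi>1-\mathrm{P}(Z\in J)$ and then $m$ large.

\medskip\noindent\textbf{Separate standardization.}
Standardizing the test set changes its second moments by $o_P(c^2)$. Centering the training set amounts to fitting an intercept, which preserves eq.~(\ref{olslim}) and the expansion of the eTE. It remains to account for rescaling the training set.

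The standard deviations of its regressors tend to the diagonal entries of $S=\operatorname{diag}(1,r,\dots,r)$, where $r^2=1-\frac34\cdot10^{-6}$. The sample variance of its outcome is $\sigma^2+\beta^TA\beta+o_P(c^2)=1-\frac34c^2+o_P(c^2)$. After rescaling, therefore,
\[
\ols/c=S(z+Z_mv)+o_P(1),\qquad
\frac{\R_t(\ols)}{1-\sqrt\epsilon}=\sigma^2+\tfrac98c^2+o_P(c^2).
\]
The leading terms of $\nm{\ols-\beta}_2/c$, $D/c^2$ and $M/c^2$ are still continuous functions of $Z_m$. Their values at $1$ are unchanged, because $S(z+v)=z+v$ and $|\frac98-\frac34|=\frac38$.

Finally, $G_t\to S^{-1}A_0S^{-1}$, whose kernel is spanned by $Sv$. The limit of the ridge estimates used above becomes the projection of $Sz$ on $(Sv)^\perp$. Since $\nm{Sz-z}_2=1-r$, $(Sz)^TSv=1-r^2$ and $\nm{Sv}_2\geqslant1$, this projection is within $2\cdot10^{-6}$ of $z$. By eq.~(\ref{near}), $\nm{b^*-\beta}_2\leqslant10^{-5}c$ with probability tending to one. This does not close the gap in eq.~(\ref{gap}), so the conclusion is the same.
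\end{proof}

\begin{proof}
\textbf{Proposition~\ref{vc}.}

\medskip\noindent\textbf{General loss.}
Take the loss $1+(y-b)^2$ with $b\in[-1,1]$, a class of finite VC dimension. Fix $n_t\geqslant2$ with $0<\epsilon<1/4$, and then $\delta>0$ with $(1-\delta)^{n_t}\geqslant0.9$. Let $y=0$ with probability $1-\delta$ and $y=W/\sqrt\delta$ otherwise, where $\mathbb{E}W^2=2$. XHF's three cases arise when $W$ is bounded, is Gaussian, or has a finite third moment and none of higher order. The moment ratio $\tau$ in their heavy-tail formula is finite, because the loss lies between $1$ and $3+2y^2$.

With probability at least $0.9$, every training outcome is zero. The estimate is then $b=0$ and its eTE is $1$, so the right side of eq.~(\ref{ege}) is below $2+\varsigma'$. As $n_s\to\infty$, the eGE of $b=0$ tends to $1+\mathbb{E}y^2=3$, while $\varsigma'\to0$. The inequality thus holds with probability at most $0.1+o(1)$. For $\varpi=1/2$, the asserted probability is at least $1/4$.

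\medskip\noindent\textbf{OLS with Gaussian errors.}
Use the population from Proposition~\ref{norm}, with $n_t=n_s^2\to\infty$. Then $\ols=O_P(1/n_s)$, and the right side of eq.~(\ref{ege}) is $1+o_P(n_s^{-1/2})$. By the central limit theorem, $\sqrt{n_s}\,(\R_s(\ols)-1)$ converges in distribution to $N(0,2)$. The probability of the inequality tends to $1/2$, which contradicts the assertion for any $\varpi>1/2$.
\end{proof}

\end{document}
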